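# A Wilks theorem for smooth convex change-sets in dimensions two and three

Claude

*Autonomous unpublished manuscript*

**Abstract** A Poisson process, possibly marked, has one known intensity inside a convex body $K\subset\mathbb R^d$ and another outside, both positive and proportional to $n$. We study the log-likelihood ratio maximized over all convex bodies in a bounded window. We assume that $\partial K$ is $C^2$ with positive curvature and that the scores have an exponential moment. In every dimension $d\ge2$, the maximum is asymptotic to a constant multiple of $\Omega(K)n^{(d-1)/(d+1)}$, where $\Omega$ is the affine surface area. For $d=2,3$, it is asymptotically normal about its mean, and its variance is asymptotic to another multiple of the same quantity. Neither constant depends on $K$. For $d=2,3$, we also obtain the exact asymptotics of the symmetric difference error of the smallest maximum likelihood estimator. This last result needs further conditions, which hold for Gaussian noise but not for unmarked processes.

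**Keywords** Poisson point process · Convex body · Change-set problem · Likelihood ratio · Affine surface area · Central limit theorem

## 1 Introduction

Suppose that a Poisson point process $\Psi_n$ is observed in a convex body $W\subset\mathbb R^d$, $d\ge2$. Its intensity jumps from $nc_-$ to $nc_+$ on leaving a convex body $K$, the *change-set*. With $\mu_d$ denoting Lebesgue measure, the log-likelihood ratio of a competitor $C$ against $K$ is

$$L_n(C;K)=\ln\frac{c_-}{c_+}\,[\Psi_n(C)-\Psi_n(K)]-n(c_--c_+)[\mu_d(C)-\mu_d(K)].\tag{1}$$

Khmaladze and Weil (2008) called for a local theory of this process, comparable with the one for vector parameters. They found a Poisson limit in a layer of width $1/n$ around $\partial K$ and used it to describe the maximum likelihood (ML) estimator over locally finite-dimensional classes of sets. They also observed that the class of all convex bodies lies beyond the range of this limit. For that class three questions arise. How large is the maximum of (1)? How does it fluctuate? How far is the maximizer from $K$?

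We allow the points to carry marks, and we identify each mark with its score $s\in\mathbb R$. Let $\nu_+,\nu_-$ be finite measures on $\mathbb R$, with total masses $c_+,c_-$, such that for some $\theta_0>0$

$$\nu_-(\mathrm ds)=e^s\nu_+(\mathrm ds),\qquad \nu_+(\mathbb R\setminus\{0\})>0,\qquad \int e^{\theta_0|s|}\,(\nu_++\nu_-)(\mathrm ds)<\infty.\tag{2}$$

The process $\Psi_n$ has intensity measure $n\mu_d\otimes\nu_-$ over $K$ and $n\mu_d\otimes\nu_+$ over $W\setminus K$. With $b=c_--c_+$,

$$L_n(C;K)=\sum_{(z,s)\in\Psi_n}s\,(\mathbf 1_C-\mathbf 1_K)(z)-nb\,[\mu_d(C)-\mu_d(K)].\tag{3}$$

Formula (1), for distinct positive $c_\pm$, is the case where all scores equal $\ln(c_-/c_+)$. Another example is the *Gaussian image model*. There the locations have intensity $n$, and at a location $z$ one observes $\theta\mathbf 1_K(z)$, $\theta>0$, plus an independent standard normal error.

Throughout, we assume (2), and we assume that $K\subset\operatorname{int}W$ has a $C^2$ boundary with Gauss curvature $k(x)>0$. Let $\mathcal C$ be the class of compact convex subsets of $W$, and put

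$$F_n=\sup_{C\in\mathcal C}L_n(C;K),\qquad N=\Omega(K)\,n^{\frac{d-1}{d+1}},\qquad \Omega(K)=\int_{\partial K}k^{\frac1{d+1}}\,\mathrm d\mathcal H^{d-1}.\tag{4}$$

Sections 2 and 3 show that nearly optimal sets stay close to $K$ at each boundary point. In Sect. 4 we cut and glue such sets, and deduce that $F_n/N\to\beta>0$ in every dimension. The main result, Theorem 2 in Sect. 5, states that for $d=2,3$

$$\frac{F_n-\mathbb EF_n}{\sqrt N}\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad\sigma^2>0.$$

The constants depend only on $d$ and $\nu_+$. This is a Wilks phenomenon in the sense of Fan et al. (2001), with a number of degrees of freedom proportional to the affine surface area. It holds for (1) however weak the jump is, and in either direction.

Section 6 treats the smallest ML estimator $\hat K_n$. For $d=2,3$ we prove that $n^{2/(d+1)}\mu_d(\hat K_n\triangle K)\to\alpha\,\Omega(K)$ with $\alpha>0$. Here we require that $c_-\ge c_+$ and that $\nu_+$ has no atoms and charges every interval $(-\tau,0)$.

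These results have limits. The constants are not explicit, and we do not show that the centring $\mathbb EF_n$ can be replaced by $\beta N$. We obtain neither normality for $d\ge4$ nor the limit of the error in the unmarked model (1).

Earlier work on the local process includes Khmaladze et al. (2006) and Einmahl and Khmaladze (2011). It relies on Vapnik–Červonenkis or bracketing integral conditions, which the class of convex bodies in $\mathbb R^3$ does not satisfy. For that class the literature on noisy models concerns rates; see Korostelev and Tsybakov (1993), Mammen and Tsybakov (1995) and Brunel (2013). Han (2021) showed that least squares over all convex bodies attains the rate $n^{-2/(d+1)}$ for $d\ge4$.

Exact asymptotics are classical in the noiseless case $c_+=0$, where the ML estimator is the convex hull of the sample. We mention Rényi and Sulanke (1963) and Schütt (1994) for means, Groeneboom (1988) and Reitzner (2005) for normality, and Calka and Yukich (2014) for variances. Our parabolic rescaling comes from this literature. With noise, the estimator solves a global optimization problem, and we know of no stabilization property for it in $\mathbb R^3$.

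Our proof does not need one. It adapts the idea of Aizenman and Wehr (1990) that, in two dimensions, a Gaussian bulk fluctuation cannot be bounded by a boundary term; see also Dario et al. (2021). Chatterjee (2019) proved normality of the ground state energy of the random field Ising model. Su (2026) studies the fluctuations of planar travelling salesman tours through patching and a refinement of the Efron–Stein inequality. That work is related in spirit to Sect. 5, and we claim no priority for the abstract part of that section.

## 2 Convex sets close to a smooth body

We write $m=d-1$. The letters $A$ and $c$ denote large and small positive constants. They may depend on the bodies, the windows and $\nu_+$, and may change from line to line. Numbered constants stay fixed.

Let $h$ be the signed distance from $\partial K$, negative in the interior of $K$. It is convex, and it is $C^2$ near $\partial K$. Let $p(z)$ be a point of $\partial K$ nearest to $z$, and let $u(x)$ be the outer unit normal at $x\in\partial K$. The *coordinates at $x$* are given by $z=x+v+wu(x)$ with $v\perp u(x)$.

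By Blaschke's rolling theorems (Schneider, 1993, Sect. 3.2), at each boundary point there is a tangent ball of fixed radius contained in $K$, and another containing $K$. Comparing $h$ with the signed distances of these balls, we find $\kappa\in(0,1)$ such that

$$w+\kappa|v|^2\le h(z)\le w+|z-x|^2/\kappa,\qquad z\in W,\ x\in\partial K.\tag{5}$$

We shall use the convex boxes $P(x,t)=\{z\in W:|v|\le t,\ |w|\le t^2\}$. By (5), for all $t>0$,

$$\{z\in W:|z-x|+|h(z)|^{1/2}\le t/A\}\subset P(x,t)\subset\{z:|z-x|+|h(z)|^{1/2}\le At\}.\tag{6}$$

In particular, $P(x',t)\subset P(x,At)$ whenever $|x-x'|\le t$.

Fix $\gamma=\min(\kappa/2,\,1/(2\operatorname{diam}W))$. We call $C\in\mathcal C$ *$t$-close at $x$* if

$$|h(z)|\le t^2+\gamma|z-x|^2\quad\text{for all }z\in C\triangle K.$$

In that case $I\subset C\subset O$, where

$$I=\{z\in W:h(z)<-t^2-\gamma|z-x|^2\},\qquad O=\{z\in W:h(z)\le t^2+\gamma|z-x|^2\}.$$

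**Lemma 1** *There are $A_0\ge1$ and $t_0>0$ such that the following holds for all $x\in\partial K$ and $t>0$, with $P=P(x,t)$ and $P^*=P(x,A_0t)$.*

(a) *$O\cap\{w\ge-t^2\}\subset P^*$.*

(b) *If $t\le t_0$, then $I\cap P^*$ contains a convex set $E$ with $\mu_d(E)\ge ct^{d+1}$.*

(c) *A convex subset of $O\setminus I$ which meets $P$ is contained in $P^*$.*

(d) *If $C$ is $t$-close at $x$ and $U\subset P$ is convex, then*
$$\operatorname{conv}(C\cup U)\setminus C\subset\operatorname{conv}((C\cap P^*)\cup U)\subset P^*.$$

*Proof* Once $t_0$ is chosen, we can enlarge $A_0$ so that $P^*=W$ for $t>t_0$. We may therefore take $t$ small. Put $B_1=8+5/\kappa$ and $B_2=5B_1^2/\kappa$, and let $A_0^2\ge5B_2/\kappa$.

On the set $E=\{|v|\le2t,\ |w+B_1t^2|\le t^2\}$ we have $|z-x|^2\le5t^2$, so (5) gives $h\le-7t^2$. This proves (b).

A point of $O$ satisfies $w+\kappa|v|^2\le t^2+\kappa|v|^2/2+|w|/2$. Hence $w\le2t^2$ and $\kappa|v|^2\le2t^2+3|w|$. If $w\ge-B_2t^2$, the point therefore lies in $P^*$. This proves (a).

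Now let $z\in P$ and $z'\in O\setminus P^*$. The coordinates of $z'$ satisfy $w'<-B_2t^2$ and $\kappa|v'|^2\le5|w'|$. For $\lambda=B_1t^2/|w'|<1$ we get $\lambda|v'|\le t$, and thus $(1-\lambda)z+\lambda z'\in E$. So every segment from $P$ to $O\setminus P^*$ meets $I\cap P^*$, which gives (c). If $z\in U$ and $z'\in C\setminus P^*$, the part of the segment from the meeting point to $z'$ lies in $C$. This gives (d). □

The next lemma says that a deviation from $K$ can be reduced by a local change which preserves convexity. For $a_+,a_-$ in a fixed compact subset of $(0,\infty)$, put

$$\Phi(C)=a_-\mu_d(C\cap K)-a_+\mu_d(C\setminus K).$$

**Lemma 2** *There are $A_1,c_1>0$ with the following property. Let $C\in\mathcal C$ and $x\in\partial K$. Either $C$ is $t$-close at $x$ for every $t>0$, or there are $t>0$ and $C'\in\mathcal C$ such that $C$ is $t$-close at $x$ and*

$$C\triangle C'\subset P(x,A_1t),\qquad\Phi(C')-\Phi(C)\ge c_1t^{d+1}.$$

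*Proof* Unless the first alternative holds, $|h(z)|-\gamma|z-x|^2$ has a positive maximum over the closure of $C\triangle K$, say at $z_1$. Put $t=|h(z_1)|^{1/2}$. Then $C$ is $t$-close at $x$, and $|z_1-x|\le t/\sqrt\gamma$.

If $t$ exceeds a fixed small constant, take $C'=K$. Indeed, for convex sets, $\mu_d(C\triangle K)\to0$ implies $\sup_{C\triangle K}|h|\to0$. Hence $\Phi(K)-\Phi(C)\ge c$, while $t$ is bounded and $P(x,A_1t)=W$ for large $A_1$.

Let now $t$ be small, and let $x_1=p(z_1)$. Choose $A_2\ge1$ such that $P(x_1,2t)\subset P(x,A_2t)$, and put $A_3=A_0A_2$. The constant $\eta\in(0,1)$ will be fixed in the second case below.

*Case 1: some $z\in C\cap P(x,A_3t)$ has $h(z)\ge\eta t^2$.* Let $w'$ be the normal coordinate at $p(z)$, and put $C'=C\cap\{w'\le0\}$. The convex set $C\setminus C'$ contains $z$ and misses $K$. By Lemma 1(c), applied with $A_3t$, it lies in $P(x,A_0A_3t)$.

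We have $w'(z)\ge\eta t^2$. By (6), $|w'|\le At^2$ on the set $E\subset C$ of Lemma 1(b). Hence $z+c\eta(E-z)\subset C\setminus C'$, and $\Phi(C')-\Phi(C)\ge c\eta^dt^{d+1}$.

*Case 2: $h<\eta t^2$ on $C\cap P(x,A_3t)$.* Then $h(z_1)=-t^2$ and $z_1\notin\operatorname{int}C$. In the coordinates at $x_1$, let

$$U=\{|v|\le\sqrt\kappa\,t/2,\ |w+t^2|\le t^2/4\}.$$

By (5), $U\subset K$. Since $U$ is symmetric about $z_1$, at least half of its volume lies outside $C$.

Put $C'=\operatorname{conv}(C\cup U)$. Lemma 1(d) and the convexity of $h$ show that $C'\setminus C\subset P(x,A_3t)\cap\{h<\eta t^2\}$. On this box, $h$ increases in the direction $u(x)$ at rate at least $1/2$. So the part of $C'\setminus C$ outside $K$ has volume at most $A\eta t^{d+1}$. Thus $\Phi(C')-\Phi(C)\ge(c-A\eta)t^{d+1}$, with $c$ and $A$ independent of $\eta$. It remains to choose $\eta$ small. □

## 3 Nearly optimal sets near the boundary

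In Sect. 6 we shall perturb the volume term of (3), so we allow for this now. A *model* consists of $K$, $W$ and sequences $n_j\to\infty$, $b_{+,j}\to b$, $b_{-,j}\to b$. The measures $\nu_\pm$ are the same in all models. We suppress $j$. All assertions are made for large $j$, and $o(1)$ refers to $j\to\infty$.

We shall identify limits by the following *comparison principle*. Suppose that a bounded sequence of quantities is attached to each model, and that for any two models the difference tends to zero. Then all these sequences have one common limit, because a subsequence of a model is again a model.

Put $\delta=n^{-1/(d+1)}$ and, for Borel sets $B\subset W$,

$$M(B)=\sum_{(z,s)\in\Psi_n,\ z\in B}s-nb_-\mu_d(B\cap K)-nb_+\mu_d(B\setminus K).$$

Let $|M|$ be the total variation measure of $M$. Put $L(C)=M(C)-M(K)$ and $F=\sup_{\mathcal C}L$. Then $\mathbb EM(C)=n\Phi(C)$, where

$$a_-\to\int(se^s-e^s+1)\,\nu_+(\mathrm ds)>0,\qquad a_+\to\int(e^s-1-s)\,\nu_+(\mathrm ds)>0.$$

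A set $C\in\mathcal C$ is *$\tau$-optimal* if $L(C)\ge F-\tau$. By approximation from outside, $F$ is also the supremum over the intersections of $W$ with rational polytopes. Let $\hat C$ be the first $1$-optimal set in an enumeration of this countable family.

For $r\in\{1,2,4,\dots\}$, call $(x,r)$ *regular* if

$$|M|(P(x,r\delta))\le A_4r^{d+1},\qquad\sup_{C\in\mathcal C}|(M-\mathbb EM)(C\cap P(x,r\delta))|\le\frac{c_1r^{d+1}}{4(2A_1)^{d+1}}.$$

For $A_4$ large enough,

$$\mathbb P\{(x,r)\text{ is not regular}\}\le A\exp(-cr^{d+1}).\tag{7}$$

To see this, note that $P(x,r\delta)$ lies in an affine image of a fixed cylinder, of volume $Ar^{d+1}/n$. The convex subsets of a fixed cylinder are covered by finitely many brackets of any prescribed volume (Bronstein, 1976). Chernoff's bound, applied to $M$ on their lower sets and to $|M|$ on their gaps and on the whole box, gives (7).

Let $\rho(x)$ be the smallest $r\in\{1,2,4,\dots\}$ such that $(x,r')$ is regular for all dyadic $r'\ge r$. Then

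$$\mathbb P\{\rho(x)>r\}\le Ae^{-cr}\quad(r>0),\qquad |M|(P(x,r\delta))\le Ar^{d+1}\quad(r\ge\rho(x)).\tag{8}$$

**Lemma 3** *For all $x\in\partial K$ and $\tau\ge0$, every $\tau$-optimal set is $A\delta(\rho(x)+\tau)$-close at $x$.*

*Proof* We may assume the second alternative of Lemma 2, and that $A_1t>\rho(x)\delta$. Choose a dyadic $r$ with $A_1t\le r\delta<2A_1t$. Since $(x,r)$ is regular,

$$\tau\ge L(C')-L(C)\ge c_1nt^{d+1}-\tfrac12c_1(t/\delta)^{d+1}=\tfrac12c_1(t/\delta)^{d+1}.$$

Hence $t\le A\delta(1+\tau)$. □

Take $x=p(z)$ and use $\gamma|h(z)|\le1/2$. We obtain, for every $\tau$-optimal $C$,

$$z\in C\triangle K\ \Longrightarrow\ |h(z)|^{1/2}\le A\delta\,(\rho(p(z))+\tau).\tag{9}$$

For a sufficiently small $c_2>0$, define $\pi(B)=n\int_B\exp(-c_2|h(z)|^{1/2}/\delta)\,\mathrm dz$. The level sets of $h$ in $W$ have bounded area, so

$$\pi(\{z\in W:|h(z)|\ge\lambda\delta^2\})\le ANe^{-c\sqrt\lambda},\qquad\lambda\ge0.\tag{10}$$

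Let $D_{z,s}F$ be the change in $F$ caused by adding the point $(z,s)$. We use the Mecke formula and the Poincaré inequality for Poisson processes (Last and Penrose, 2017, Chaps. 4 and 18). The latter bounds the variance of a square integrable functional by the integral of its mean squared add-one cost against the intensity measure. Put

$$X_B=F-\mathbb E[F\mid\Psi_n\text{ outside }B].$$

**Lemma 4** *Let $B\subset W$ be a Borel set.*

(a) *For any measurable choice of a $1$-optimal set $C$, both $\mathbb E|M|((C\triangle K)\cap B)$ and $n\mathbb E\mu_d((C\triangle K)\cap B)$ are at most $A\pi(B)$.*

(b) *$\mathbb EX_B^2\le A\pi(B)$.*

(c) *If $B$ is a disjoint union of $l$ Borel sets, each within distance $A'\delta$ of some point of $\partial K$, then $\|X_B\|_4\le A\sqrt l$. Here $A$ may depend on $A'$.*

*Proof* Adding or deleting $(z,s)$ changes $L(C)$ by $\pm s(\mathbf 1_C-\mathbf 1_K)(z)$. Thus $|D_{z,s}F|\le|s|$, and a $1$-optimal set for one configuration is $(1+|s|)$-optimal for the other. Moreover, $D_{z,s}F=0$ unless $z\in C\triangle K$ for some $(1+|s|)$-optimal $C$. By (8) and (9), this event has probability at most

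$$A\exp\bigl(\theta_0|s|/2-c_2|h(z)|^{1/2}/\delta\bigr).$$

Now (a) follows from (2) and the Mecke formula. Part (b) follows from the Poincaré inequality, applied conditionally on the points outside $B$.

For (c), resample the process in one of the $l$ sets, located near $x$, and mark the resulting objects with a star. Lemma 3, (6) and (8) give $|F-F^*|\le A(\rho(x)+\rho^*(x))^{d+1}$. Hence revealing the $l$ sets one at a time writes $X_B$ as a sum of martingale differences with bounded fourth moments. The inequalities of Burkholder and Minkowski give (c). □

**Lemma 5** *Both $\mathbb EF$ and $\operatorname{Var}F$ lie between $cN$ and $AN$.*

*Proof* The upper bounds follow from Lemma 4 and (10).

Choose at least $cN$ points $x_i\in\partial K$ for which the boxes $P(x_i,\delta/\sqrt\kappa)$ are disjoint. In the coordinates at $x_i$, put

$$U_i^-=K\cap\{w>-\delta^2\},\qquad U_i^+=P(x_i,\delta)\cap\{w\ge\delta^2/2\}.$$

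Both sets lie in the $i$th box and have volume of order $1/n$.

Removing any selection of the caps $U_i^-$ from $K$ leaves a convex set. Therefore $F\ge\sum_i\max(-M(U_i^-),0)$. Each term has mean at least $c$. Indeed, if negative scores occur, the cap may contain many of them and no other points. If they do not, then $b>0$ and the cap may be empty.

For the variance, choose a compact interval $J$ with $0\notin J$ and $\nu_+(J)>0$. If $J\subset(0,\infty)$, let $U_i=U_i^+$ and $C_i=\operatorname{conv}(\hat C\cup U_i)$. Otherwise let $U_i=U_i^-$ and $C_i=\hat C\cap\{w\le-\delta^2\}$. Lemma 1(a),(d), Lemma 3 and (8) give $\mathbb EL(C_i)\ge\mathbb EF-A$.

Each point added in $U_i\times J$ raises $L(C_i)$ by at least $\min_J|s|$. So there is a fixed $l$ such that adding any $l$ such points raises the mean of $F$ by at least $1$. Let $Q_i$ be the $l$th falling factorial of $\Psi_n(U_i\times J)$, divided by its mean. The multivariate Mecke formula gives $\operatorname{Cov}(F,Q_i)\ge1$. The $Q_i$ are independent with bounded variances, and Bessel's inequality yields $\operatorname{Var}F\ge cN$. □

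## 4 Gluing and first order asymptotics

Let $S_x$ be the matrix of the second fundamental form at $x$, in an orthonormal basis of the tangent space. By (5), its eigenvalues are at least $2\kappa$. With $g=g(x)=k(x)^{-1/(d+1)}$, define the affine map

$$T_x(x+v+wu(x))=\bigl((gS_x)^{1/2}v/\delta,\ gw/\delta^2\bigr).$$

Its Jacobian is $n$, and its tangential Jacobian is $k(x)^{1/(d+1)}\delta^{-m}$. From now on $(v,w)$ denotes the rescaled coordinates. By Taylor's formula,

$$g\delta^{-2}\,h(T_x^{-1}(v,w))\to\zeta(v,w):=w+|v|^2/2,\tag{11}$$

uniformly in $x$ and on bounded sets.

Let $H$ be a power of $2$, and put $Z_R=\{v\in[0,R)^m,\ |\zeta|\le H\}$. For fixed $H$ there are $(1+o(1))N/H^m$ disjoint *blocks* of the form $T_x^{-1}Z_H$. To construct them, exhaust $\partial K$, up to a small area, by finitely many separated patches on which the tangent frames and $S_x$ are almost constant. Over each patch, place the points $x$ above a lattice in one tangent plane, with a mesh slightly larger than the projected blocks. Then let the tolerances decrease slowly with $j$.

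We let $H=H_j\to\infty$ so slowly that this count remains valid, that (11) holds uniformly on the ball of radius $H^3$, and that $H^3\delta\to0$ and $H|b_\pm-b|\to0$. When two models are compared, we use the same $H_j$ for both. The part $B_0$ of $W$ outside all blocks satisfies

$$\pi(B_0)=o(N).\tag{12}$$

Indeed, for fixed $\lambda$, the layer $\{g(p(z))|h(z)|\le\lambda\delta^2\}$ and its intersection with the blocks both have volume $(2\lambda+o(1))N/n$. Outside this layer we apply (10).

For a fixed power $R$ of $2$, divide the base of each block into cubes of side $R$. This divides the blocks into $(1+o(1))N/R^m$ *$R$-cells*. The affine maps

$$(v,w)\mapsto(v-y,\ w+\langle v,y\rangle-|y|^2/2)$$

preserve volume and $\zeta$. Composing one of them with $T_x$ gives each $R$-cell an affine chart onto $Z_R$.

Take two models, distinguishing the second by primes, and an $R$-cell in each. Identify both cells with $Z_R$ through their charts. In $Z_R$, the two intensities differ only over $K\triangle K'$, which has volume $o(1)$ there. We obtain both processes in $Z_R$ by thinning a single Poisson process $\xi$. It has intensity measure $\mu_d\otimes(\nu_++\nu_-)$ and carries the uniform labels used for the thinning.

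Let $\omega,\omega'$ be the configurations outside the two cells, independent of each other and of $\xi$. We write $F(\xi,\omega)$ and $F'(\xi,\omega')$ for the two maxima. We also split

$$L(\hat C)=L_{\rm in}(\xi,\omega)+L_{\rm out}(\xi,\omega)$$

into the integrals of $\mathbf 1_{\hat C}-\mathbf 1_K$ against $M$ over the cell and over its complement.

**Lemma 6** *Fix $R$, and let $\xi^*$ be either $\xi$ or an independent copy of it. There is a random variable $\Gamma\ge0$ such that, with probability $1-o(1)$,*

$$F(\xi^*,\omega)\ge L_{\rm out}(\xi,\omega)+L'_{\rm in}(\xi^*,\omega')-\Gamma.\tag{13}$$

*Both $\mathbb E\Gamma$ and $\operatorname{Var}\Gamma$ are at most $AR^{m-1}$, with $A$ independent of $R$. All bounds are uniform in the two cells.*

*Proof* We work in the charts. Let $C=\hat C(\xi,\omega)$ and $C'=\hat C'(\xi^*,\omega')$, and compute $\rho,\rho'$ from these two configurations.

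Let $y$ run through the integer points on the boundary of $[0,R]^m$. There are at most $AR^{m-1}$ of them. Let $x_y\in\partial K$ and $x_y'\in\partial K'$ be the points with $v=y$ and $\zeta=o(1)$. Put $r_y=A(\rho(x_y)+\rho'(x_y'))$. By (8), we may restrict attention to the event $\max_yr_y\le H^{1/4}$.

If $A$ is large enough, then $r_y^2\ge2d$ and, within the region $\mathcal R=\{|v|\le2H,\ |w|\le2H\}$,

$$|\zeta|\le r_y^2+|v-y|^2/4\quad\text{on }(C\triangle K)\cup(C'\triangle K').\tag{14}$$

This follows from Lemma 3 and (11), since $\gamma\le\kappa/2$ and the eigenvalues of $S_x$ are at least $2\kappa$.

The function $\zeta-|v-y|^2/2$ is affine, so

$$G_y=\{\zeta\le|v-y|^2/2-2r_y^2\}$$

is a half-space. Put $G=\bigcap_yG_y$.

We first bound what is lost by intersecting with $G$. By (14), the part of $C\setminus G_y$ in $\mathcal R$ lies in

$$\{|v-y|^2\le12r_y^2,\ |\zeta|\le4r_y^2\},$$

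which is a compact subset of the interior of $\mathcal R$. The set $C\setminus G_y$ is convex and contains the point with $v=y$, $\zeta=-3r_y^2/2$. Hence all of it lies in the displayed set. By (6) and (8), $|M|(C\setminus G)\le A\sum_yr_y^{d+1}$. The same bound holds for $|M'|(C'\setminus G)$.

Next we show that $C\cap G$ and $C'\cap G$ coincide near $\partial Z_R$. Near the top of $Z_R$ both sets are empty, and both contain a neighbourhood of the bottom. Near the sides there is a $y$ with $|v-y|^2\le2d$. A point of $G$ there satisfies $\zeta<-r_y^2-|v-y|^2/4$, so by (11) and (14) it belongs to both $C$ and $C'$.

Consequently, the set

$$C''=((C\cap G)\setminus Z_R)\cup(C'\cap G\cap Z_R)$$

is closed and locally convex. It is also connected. Its points in the closure of $Z_R$ are joined to the bottom by vertical segments. From any other point, a segment towards the bottom stays in $C''$ until it reaches that closure.

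By the Tietze–Nakajima theorem, a closed, connected, locally convex subset of $\mathbb R^d$ is convex (Valentine, 1964). So $C''$ is admissible in the first model.

Evaluate $L(C'')$ for the configuration $(\xi^*,\omega)$. With probability $1-o(1)$, the process $\xi^*$ has no point over $K\triangle K'$. The contributions of $Z_R$ in the two models then differ by $o(1)$, since $H|b_\pm-b|\to0$. This proves (13) for any $\Gamma\ge A\sum_yr_y^{d+1}$.

Finally,

$$\rho(x)^{d+1}\le\tilde\rho(x):=1+\sum_{r=1,2,4,\dots}(2r)^{d+1}\mathbf 1\{(x,r)\text{ is not regular}\}.$$

We take $\Gamma=A\sum_y(\tilde\rho(x_y)+\tilde\rho'(x'_y))$. For fixed $r$, the indicators at $x_y$ and $x_{y'}$ are independent when $|y-y'|>Ar$. By (7), their sum over $y$ has mean and variance at most $AR^{m-1}r^me^{-cr}$. Summing the means and the standard deviations, with their weights, over $r$ and over both models completes the proof. □

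**Theorem 1** *Let $d\ge2$ and assume (2). There is $\beta\in(0,\infty)$, depending only on $d$ and $\nu_+$, such that $F_n/N\to\beta$ in $L^2$ for every convex body $K\subset\operatorname{int}W$ with $C^2$ boundary of positive curvature. Moreover, $\operatorname{Var}F_n$ is of exact order $N$.*

*Proof* Apply Lemma 6 with $\xi^*=\xi$. Since $F\le1+L_{\rm in}+L_{\rm out}$, we get $L'_{\rm in}-L_{\rm in}\le\Gamma+1$ with probability $1-o(1)$.

By Lemma 3 and (8), $|L_{\rm in}|\le A(R+\rho(x))^{d+1}$, where $x$ is any point of $\partial K$ in the cell. The same holds for $L'_{\rm in}$. The exceptional event therefore contributes $o(1)$ to the means. By symmetry,

$$|\mathbb EL_{\rm in}-\mathbb EL'_{\rm in}|\le AR^{m-1}+o(1).$$

By Lemma 4(a) and (12), $\mathbb EF$ is the sum of $\mathbb EL_{\rm in}$ over all $R$-cells, up to $o(N)$. Hence

$$\limsup|\mathbb EF/N-\mathbb EF'/N'|\le A/R.$$

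Let $R\to\infty$. The comparison principle and Lemma 5 give the theorem. □

## 5 Asymptotic normality of the likelihood ratio

For an $R$-cell $Z$, Lemma 4(c) gives

$$\|X_Z\|_4\le AR^{m/2}.\tag{15}$$

The gluing cost is of order $R^{m-1}$. When $d=3$ these orders coincide, so the cost cannot be neglected. We use instead that a nondegenerate Gaussian variable exceeds every fixed bound with positive probability.

**Lemma 7** *Let $d\in\{2,3\}$ and $\varepsilon>0$, and consider two models. There is a bounded sequence $R=R_j$ of powers of $2$ such that, for large $j$,*

$$\mathbb E(X_Z-X'_{Z'})^2\le\varepsilon R^m.$$

*Here $Z,Z'$ are $R$-cells of the two models, chosen independently and uniformly, and the processes are coupled as in Sect. 4.*

*Proof* We first find a scale at which $X_Z$ is almost additive. Let $q(R)$ be the average of $R^{-m}\mathbb EX_Z^2$ over the $R$-cells. By (15), $0\le q(R)\le A$.

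For dyadic $r<R$, divide $Z$ into $r$-cells $Z^i$. Conditionally on the configuration outside $Z$, take the orthogonal decomposition

$$X_Z=\sum_{\mathcal I\ne\emptyset}f_{\mathcal I}$$

with respect to the independent configurations in the $Z^i$ (Efron and Stein, 1981). Then $X_{Z^i}=\sum_{\mathcal I\ni i}f_{\mathcal I}$. Hence

$$\mathbb E\Bigl(X_Z-\sum_if_{\{i\}}\Bigr)^2\le\sum_{\mathcal I\ne\emptyset}(|\mathcal I|-1)\,\mathbb Ef_{\mathcal I}^2=\sum_i\mathbb EX_{Z^i}^2-\mathbb EX_Z^2.\tag{16}$$

The average of the right-hand side over $Z$ is $R^m(q(r)-q(R))$. In particular, $q$ is nonincreasing. Also, $f_{\{i\}}$ is a conditional expectation of $X_{Z^i}$, so $\|f_{\{i\}}\|_4\le Ar^{m/2}$.

Let $\ell$ be a large power of $2$. Among the scales $1,\ell,\dots,\ell^\ell$ there are two consecutive ones, $r$ and $R=\ell r$, between which $q+q'$ decreases by at most $A/\ell$. For these scales put

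$$U=R^{-m/2}(X_Z-X'_{Z'}),\qquad S_i=R^{-m/2}(f_{\{i\}}-f'_{\{i\}}),\qquad S=\sum_{i=1}^{\ell^m}S_i.$$

Then

$$\mathbb E(U-S)^2\le A/\ell,\qquad\|S_i\|_4\le A\ell^{-m/2}.\tag{17}$$

Let $\mathcal G$ be the $\sigma$-algebra generated by $Z,Z',\omega,\omega'$. Given $\mathcal G$, the $S_i$ are independent and centred. By (17), the conditional variance $V=\sum_i\mathbb E[S_i^2\mid\mathcal G]$ satisfies $\mathbb EV^2\le A$.

Now replace $\xi$ by an independent copy $\xi^*$, obtaining $U^*$ and $S^*$. We have

$$R^{m/2}(U-U^*)=F(\xi,\omega)+F'(\xi^*,\omega')-F(\xi^*,\omega)-F'(\xi,\omega').$$

Add (13) to its counterpart

$$F'(\xi,\omega')\ge L'_{\rm out}(\xi^*,\omega')+L_{\rm in}(\xi,\omega)-\Gamma'.$$

This gives $R^{m/2}(U-U^*)\le2+\Gamma+\Gamma'$ with probability $1-o(1)$. Since $m\le2$, we have $R^{m-1}\le R^{m/2}$. Chebyshev's inequality and the symmetry of $U-U^*$ therefore yield

$$\mathbb P\{|U-U^*|>A_5\}\le A/R+o(1),$$

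with $A_5$ independent of $\ell$ and $\varepsilon$. Together with (17), this gives

$$\mathbb P\{|S-S^*|>A_5+1\}\le A/\ell+o(1).\tag{18}$$

Let $p_\varepsilon>0$ be the probability that a centred normal variable of variance $\varepsilon/2$ exceeds $A_5+1$ in absolute value. On the event $\{V\ge\varepsilon/4\}$, the Berry–Esseen theorem gives

$$\mathbb P\{|S-S^*|>A_5+1\mid\mathcal G\}\ge p_\varepsilon-A\varepsilon^{-3/2}\sum_i\mathbb E[|S_i|^3\mid\mathcal G].$$

Taking expectations and using (17) and (18), we obtain

$$p_\varepsilon\,\mathbb P\{V\ge\varepsilon/4\}\le A/\ell+A\varepsilon^{-3/2}\ell^{-m/2}+o(1).$$

Finally,

$$\mathbb EU^2\le2\mathbb EV+A/\ell\le\varepsilon/2+A\,\mathbb P\{V\ge\varepsilon/4\}^{1/2}+A/\ell.$$

This is at most $\varepsilon$ if first $\ell$ and then $j$ are large enough. □

**Theorem 2** (Wilks theorem for the change-set problem) *Let $d\in\{2,3\}$ and assume (2). There is $\sigma^2\in(0,\infty)$, depending only on $d$ and $\nu_+$, such that for every convex body $K\subset\operatorname{int}W$ with $C^2$ boundary of positive curvature,*

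$$\frac{\operatorname{Var}F_n}{N}\to\sigma^2\qquad\text{and}\qquad\frac{F_n-\mathbb EF_n}{\sqrt N}\xrightarrow{d}\mathcal N(0,\sigma^2).$$

*Proof* Take two models, $\varepsilon\in(0,1)$, and $R$ as in Lemma 7. Put

$$Y_Z=\mathbb E[F\mid\Psi_n\text{ in }Z]-\mathbb EF.$$

Given the cells and $\xi$, the variables $X_Z$ and $X'_{Z'}$ are independent, with means $Y_Z$ and $Y'_{Z'}$. For random cells, Lemma 7 thus reads

$$\mathbb E(X_Z-Y_Z)^2+\mathbb E(X'_{Z'}-Y'_{Z'})^2+\mathbb E(Y_Z-Y'_{Z'})^2\le\varepsilon R^m.\tag{19}$$

Apply the Efron–Stein inequality to the partition of $W$ into the $R$-cells and $B_0$. By Lemma 4(b) and (12),

$$\operatorname{Var}F\le\sum_Z\mathbb EX_Z^2+o(N).$$

The $Y_Z$ are independent, and $\sum_ZY_Z$ is an orthogonal projection of $F-\mathbb EF$. Therefore

$$\mathbb E\Bigl(F-\mathbb EF-\sum_ZY_Z\Bigr)^2=\operatorname{Var}F-\sum_Z\mathbb EY_Z^2\le(\varepsilon+o(1))N.\tag{20}$$

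The same holds in the second model. The bound on the last term of (19), together with (15), now gives

$$\limsup|\operatorname{Var}F/N-\operatorname{Var}F'/N'|\le A\sqrt\varepsilon.$$

The comparison principle yields the limit $\sigma^2$, which is positive by Lemma 5.

Since $R$ is bounded, the $Y_Z$ have bounded fourth moments. For $\varepsilon<\sigma^2$, Lyapunov's theorem shows that their standardized sum is asymptotically normal. Letting $\varepsilon\to0$ in (20) transfers this to $F$. □

To compare this with the chi-square form of Wilks' theorem, put $r_0=2\beta/\sigma^2$ and $f_n=r_0\mathbb EF_n$. Theorems 1 and 2 give the following statement.

**Corollary 1** *Under the assumptions of Theorem 2,*

$$\frac{r_0F_n-f_n}{\sqrt{2f_n}}\xrightarrow{d}\mathcal N(0,1),\qquad f_n\sim\frac{2\beta^2}{\sigma^2}\,\Omega(K)\,n^{\frac{d-1}{d+1}},$$

*and $r_0$ depends on neither $K$ nor $W$.*

## 6 The error of the maximum likelihood estimator

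In this section we also assume that

$$c_-\ge c_+,\qquad\nu_+\text{ has no atoms},\qquad\nu_+((-\tau,0))>0\ \text{ for all }\tau>0,\tag{21}$$

and we consider only models with $b_\pm\ge0$.

Replacing $C$ by the convex hull of the observed locations in $C$ then does not decrease $L$. So $F$ is attained at such a hull. Since $\nu_\pm$ have no atoms, different hulls almost surely have different values of $L$. The unique maximizing hull $\hat K=\hat K_n$ is contained in every maximizer. For $b_\pm=b$ it is the *smallest ML estimator*.

We shall use an added point with a small negative score to detect whether its location belongs to $\hat K$. For $0<\tau<1$, call $z$ *$\tau$-fragile* if $z\in\hat K\setminus C$ for some $\tau$-optimal $C$.

Let $-\tau<s<0$. The supremum of $L(C)+s\mathbf 1_C(z)$ over $\mathcal C$ lies in $[F+s,F]$. It equals $F$ if $z\notin\hat K$, and it equals $F+s$ if $z\in\hat K$ is not $\tau$-fragile. Hence

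$$\bigl|D_{z,s}F-s(\mathbf 1_{\hat K}-\mathbf 1_K)(z)\bigr|\le|s|\,\mathbf 1\{z\text{ is }\tau\text{-fragile}\}.\tag{22}$$

**Lemma 8** *There is a function $\chi$, with $\chi(\tau)\to0$ as $\tau\to0$, such that for large $j$*

$$n\int_W\mathbb P\{z\text{ is }\tau\text{-fragile}\}\,\mathrm dz\le\chi(\tau)N.$$

*Proof* Fix $\lambda\ge1$ and write $x=p(z)$. A fragile point lies in $\hat K\triangle K$ or in $C\triangle K$. By (8) and (9), the cases $\rho(x)>\lambda$ and $|h(z)|>\lambda^2\delta^2$ contribute at most $ANe^{-c\lambda}$.

In the remaining case, $\hat K$ and $C$ are $t$-close at $x$ with $t=A\lambda\delta$, and $z\in P(x,t)$. Take a closed half-space which contains $z$ and misses $C$. Its intersection with $\hat K$ is a convex subset of $O\setminus I$ and contains a vertex of $\hat K$. By Lemma 1(c), there is thus an observed point $(z',s')$ such that $z'\in P(x,A\lambda\delta)$ and $z'$ is $\tau$-fragile.

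Delete this point, and let $F^1$ and $F^0$ be the suprema of $L$ over the sets which contain and omit $z'$, respectively. Fragility implies $0\le F^1+s'-F^0\le\tau$. By the Mecke formula, the expected number of such points in the box is at most

$$A\lambda^{d+1}\sup_{a\in\mathbb R}(\nu_++\nu_-)([a,a+\tau]).$$

This tends to zero with $\tau$, because the measures are finite and have no atoms. The layer $\{|h|\le\lambda^2\delta^2\}$ has volume at most $A\lambda^2N/n$. Let first $\tau\to0$ and then $\lambda\to\infty$. □

**Theorem 3** *Let $d\in\{2,3\}$ and assume (2) and (21). There are finite $\alpha_+,\alpha_-\ge0$, depending only on $d$ and $\nu_+$, with $\alpha=\alpha_++\alpha_->0$, such that for every convex body $K\subset\operatorname{int}W$ with $C^2$ boundary of positive curvature, the smallest ML estimator satisfies*

$$n^{\frac2{d+1}}\mu_d(\hat K_n\setminus K)\to\alpha_+\Omega(K),\qquad n^{\frac2{d+1}}\mu_d(K\setminus\hat K_n)\to\alpha_-\Omega(K)\qquad\text{in }L^1.$$

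*Proof* Put $V_+=n\mu_d(\hat K\setminus K)$ and $V_-=n\mu_d(K\setminus\hat K)$. By Lemma 4(a), their means are $O(N)$.

*Convergence of the means.* Fix $\lambda>1$ and $\tau\in(0,1)$. Let $B_\lambda$ be the part of the blocks where $1/\lambda<\zeta<\lambda$. For large $j$ it lies outside $K$. Let $J_Z$ count the points in $Z\cap B_\lambda$ with scores in $(-\tau,0)$. The Mecke formula gives, for every $R$,

$$\Delta:=\frac nN\int_{B_\lambda}\int_{(-\tau,0)}\mathbb ED_{z,s}F\ \nu_+(\mathrm ds)\,\mathrm dz=\frac1N\sum_Z\operatorname{Cov}(X_Z,J_Z),$$

where the sum runs over the $R$-cells.

For two coupled cells we have $J_Z=J'_{Z'}$, and $\operatorname{Var}J_Z\le A\lambda R^m$. Lemma 7, (15) and the Cauchy–Schwarz inequality give $|\Delta-\Delta'|\le A\sqrt{\varepsilon\lambda}+o(1)$. Since $\varepsilon$ is arbitrary, $\Delta-\Delta'\to0$.

By (21), the number $\bar s=\int_{(-\tau,0)}s\,\nu_+(\mathrm ds)$ is not zero. From (22), Lemmas 4(a) and 8, (10) and (12), we obtain

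$$\bigl|\Delta/\bar s-\mathbb EV_+/N\bigr|\le\chi(\tau)+A/\lambda+o(1).$$

Letting $j\to\infty$, and then $\tau\to0$ and $\lambda\to\infty$, we see that $\mathbb EV_+/N-\mathbb EV_+'/N'\to0$. So $\mathbb EV_+/N$ has the same limit $\alpha_+$ in all models with $b_\pm\ge0$. The same argument, with $\nu_-$ and the region $-\lambda<\zeta<-1/\lambda$, gives $\mathbb EV_-/N\to\alpha_-$.

*Concentration.* Start from $b_\pm=b$, and let $t=N^{-1/4}$. On the same data, define $F^t$ and $V_+^t$ by raising $b_+$ to $b+t$. Evaluating each criterion at the maximizer of the other gives

$$V_+^t\le(F-F^t)/t\le V_+.$$

The two outer terms have means $\alpha_+N+o(N)$. By Lemma 5, the middle term has standard deviation $O(N^{3/4})$. Hence $V_+/N\to\alpha_+$ in $L^1$. Raising $b_-$ instead gives $V_-\le(F^t-F)/t\le V_-^t$, and so $V_-/N\to\alpha_-$ in $L^1$.

*Positivity.* We claim that, for large $n$, every polytope $C$ without a vertex in $P(x,\delta)$ satisfies $n\mu_d((C\triangle K)\cap P(x,\delta))\ge c$.

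Otherwise there is a sequence of such polytopes whose images under $T_x$, intersected with a small fixed ball about the origin, converge in measure to the part of $\{\zeta\le0\}$ in that ball. By convexity they converge in the Hausdorff metric. The maximum of $w$ over the intersection is then eventually attained only near the origin. By convexity, the maximizing set is a whole face of the polytope. This face contains a vertex, which is a contradiction.

There are at least $cN$ disjoint boxes $P(x,\delta)$, and each is free of observations with probability at least $c$. Thus $\mathbb E(V_++V_-)\ge cN$. □

The Gaussian image model has $\nu_\pm=\mathcal N(\mp\theta^2/2,\theta^2)$. It satisfies (2) and (21) for every $\theta>0$, and its ML estimators are the least squares estimators. If the error is measured at the observed locations, one also gets a statement in every dimension.

**Corollary 2** *In the Gaussian image model with $d\ge2$, let $K$ be as in Theorem 1, and let $m_n$ be the number of observed locations in $\hat K_n\triangle K$. For all $\theta>0$ outside a countable set depending only on $d$, the ratio $m_n/N$ converges in probability to a constant depending only on $d$ and $\theta$.*

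*Proof* With locations $z_i$ and errors $e_i$,

$$\theta^{-1}L_n(C;K)=\sum_ie_i(\mathbf 1_C-\mathbf 1_K)(z_i)-\frac\theta2\,\#\{i:z_i\in C\triangle K\}.$$

Thus $F_n/\theta$ is a convex function of $\theta$, and $-m_n/2$ is a subgradient. By Theorem 1, $F_n/(\theta N)$ converges in probability, for each $\theta$, to $\beta(d,\theta)/\theta$. This limit is convex, and hence differentiable outside a countable set. At each point of differentiability, comparison with the left and right difference quotients shows that the subgradients converge. □

## References

Aizenman, M., Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, *130*, 489–528.

Bronstein, E. M. (1976). ε-Entropy of convex sets and functions. *Siberian Mathematical Journal*, *17*, 393–398.

Brunel, V.-E. (2013). Adaptive estimation of convex polytopes and convex sets from noisy data. *Electronic Journal of Statistics*, *7*, 1301–1327.

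Calka, P., Yukich, J. E. (2014). Variance asymptotics for random polytopes in smooth convex bodies. *Probability Theory and Related Fields*, *158*, 435–463.

Chatterjee, S. (2019). Central limit theorem for the free energy of the random field Ising model. *Journal of Statistical Physics*, *175*, 185–202.

Dario, P., Harel, M., Peled, R. (2021). Quantitative disorder effects in low-dimensional spin systems. arXiv:2101.01711.

Efron, B., Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics*, *9*, 586–596.

Einmahl, J. H. J., Khmaladze, E. V. (2011). Central limit theorems for local empirical processes near boundaries of sets. *Bernoulli*, *17*, 545–561.

Fan, J., Zhang, C., Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Annals of Statistics*, *29*, 153–193.

Groeneboom, P. (1988). Limit theorems for convex hulls. *Probability Theory and Related Fields*, *79*, 327–368.

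Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Annals of Statistics*, *49*, 2642–2671.

Khmaladze, E., Mnatsakanov, R., Toronjadze, N. (2006). The change-set problem for Vapnik-Červonenkis classes. *Mathematical Methods of Statistics*, *15*, 224–231.

Khmaladze, E., Weil, W. (2008). Local empirical processes near boundaries of convex bodies. *Annals of the Institute of Statistical Mathematics*, *60*, 813–842.

Korostelev, A. P., Tsybakov, A. B. (1993). *Minimax theory of image reconstruction*. New York: Springer.

Last, G., Penrose, M. (2017). *Lectures on the Poisson process*. Cambridge: Cambridge University Press.

Mammen, E., Tsybakov, A. B. (1995). Asymptotical minimax recovery of sets with smooth boundaries. *Annals of Statistics*, *23*, 502–524.

Reitzner, M. (2005). Central limit theorems for random polytopes. *Probability Theory and Related Fields*, *133*, 483–507.

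Rényi, A., Sulanke, R. (1963). Über die konvexe Hülle von n zufällig gewählten Punkten. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, *2*, 75–84.

Schneider, R. (1993). *Convex bodies: the Brunn-Minkowski theory*. Cambridge: Cambridge University Press.

Schütt, C. (1994). Random polytopes and affine surface area. *Mathematische Nachrichten*, *170*, 227–249.

Su, Z.-Y. (2026). How to improve on the Efron-Stein inequality. arXiv:2611.31241.

Valentine, F. A. (1964). *Convex sets*. New York: McGraw-Hill.
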